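# Greedy and Randomized Policy Iteration Solve Almost All Simple Stochastic Games in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Melekopoglou and Condon showed that several policy iteration algorithms for simple stochastic games are exponential in the worst case, and asked how policy iteration behaves on average. We prove that their two greedy algorithms, their randomized algorithm and the Hoffman–Karp algorithm solve all but a $1/n$ fraction of the $n$-vertex games in polynomial time. This holds from every initial strategy, with the opponent's best replies computed by linear programming. The games are neither discounted nor perturbed. The result extends to uniformly random edges and any fixed probabilities for the vertex types, provided that neither player's probability is exactly $1/2$. If average vertices have probability greater than $1/2$ and the game is conditioned to halt, the best replies can be found by switching too, and the total number of switches is polynomial with high probability.

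## 1. Introduction

Policy iteration is fast in experiments, although it is slow on specially constructed games. Melekopoglou and Condon [18], who gave such constructions in 1990, asked for an average-case analysis on reasonable distributions of games. We give one for the uniform distribution, and for most other ways of weighting the three vertex types. It plays the role for policy iteration that the results of Borgwardt [3] and Smale [21] play for the simplex method.

### 1.1. Description of Random Simple Stochastic Games

A **simple stochastic game (SSG)** has a set $V$ of $n\ge3$ vertices. Two of them are the **0-sink** and the **1-sink**. Every other vertex $x$ has a **description** $d_x$, consisting of a type (**max**, **min** or **average**) and an ordered pair of children, possibly equal. A token moves from a vertex to one of its children. Player 1 chooses the child at max vertices, player 0 chooses at min vertices, and a fair coin chooses at average vertices. Player 1 wins exactly when the token reaches the 1-sink.

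A **strategy** fixes one edge at each vertex of a player. The game is **halting** if a sink is reached with probability 1 from every vertex under every pair of strategies. For a strategy $\sigma$ of player 1, let $v_\sigma(x)$ be the probability of winning from $x$ against a best reply. The **value** of $x$ is $v(x)=\max_\sigma v_\sigma(x)$.

For a description $d$ and a vector $u$, let $d(u)$ be the maximum, minimum or average of $u$ at the two children, according to the type. Put $Fu(x)=d_x(u)$, and let $Fu$ be 0 at the 0-sink and 1 at the 1-sink. We use the following standard facts [4, 7].

- Each player has a strategy that is optimal from all vertices.
- The vector $v$ is the limit of $F^t0$. It satisfies $Fv=v$, and $v\le u$ whenever $u\ge0$ and $Fu\le u$.
- The same holds for $v_\sigma$ and the operator $F_\sigma$ in which the max vertices follow $\sigma$.
- The entries of $v_\sigma$ are fractions with denominator at most $4^n$, and linear programming computes them in polynomial time.

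Fix probabilities $p_{\max},p_{\min},p_{\rm avg}$ with sum 1. In a **random SSG** the descriptions are independent. Each type is drawn with these probabilities, and each child is drawn independently and uniformly from $V$. When all three probabilities are $1/3$, this is the uniform distribution on all games on $V$.

### 1.2. Previous Work

The lower bounds of [18] were followed by exponential bounds for the algorithm that switches all switchable vertices at once (Friedmann [9], Fearnley [8]). Friedmann, Hansen and Zwick [10] proved a superpolynomial bound for random switches. According to [1], the recent preprint [19] solves turn-based stochastic games in polynomial time by a different method. That result does not bound the algorithms considered here, which need very few iterations on randomly generated games [20].

For discounted games, Ye [22] and Hansen, Miltersen and Zwick [12] proved bounds that are polynomial in the size of the game and the expected length of play. These do not apply to a uniformly random SSG. Almost no such game is halting (see Section 7), because the players can cooperate to move the token forever.

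Loff and Skomra [16, 17] proved smoothed polynomial bounds for deterministic games with continuously perturbed rewards; see also [2]. Like them, we work through a condition number. An SSG, however, has no rewards to perturb, and exact ties between values do occur. For stochastic transitions, Christ and Yannakakis [6] showed that numerical perturbation does not make the usual policy iteration algorithms polynomial. Chatterjee, Joglekar and Shah [5] gave an average-case analysis on random graphs, but for a qualitative one-player problem in which no values are computed. We know of no earlier polynomial bound for policy iteration on uniformly random SSGs.

### 1.3. The Policy Iteration Algorithms

A max vertex is **switchable** for $\sigma$ if $v_\sigma$ is strictly larger at its unused child than at its used child. The gap is its **difference**. An **iteration** switches one or more switchable vertices to their other edges and recomputes $v_\sigma$. When nothing is switchable, $Fv_\sigma=v_\sigma$, so $\sigma$ is optimal. We consider four select procedures. The first three are those of [18], applied to player 1.

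- The **Difference** algorithm switches a vertex with the largest difference.
- The **Improvement** algorithm switches a vertex whose own value will increase the most.
- The **Randomized** algorithm switches a uniformly random switchable vertex.
- The **Hoffman–Karp** algorithm switches all switchable vertices.

As in [18], the first two may begin by giving each max vertex an order that does not increase along paths. They then select within the lowest order that contains a switchable vertex. Our bounds hold with or without this step. For the Randomized algorithm, every bound refers to the expectation over its own coins.

Our main result (Theorems 5.3 and 6.2) assumes that $p_{\max}\ne1/2$ and $p_{\min}\ne1/2$. Let $N$ be the largest number of iterations of these algorithms over all initial strategies. Then there is a constant $C$ such that
$$\Pr\left(N>2^{Ck}\right)\le2^{-k}\qquad\text{for all }k\ge\log_2n .$$
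In particular, $N\le n^C$ with probability at least $1-1/n$. Integrating the tail gives $\mathbb E\,N^{1/(2C)}\le\sqrt n+1$, so the algorithms are polynomial on average in Levin's sense. We do not compute $C$, and we do not prove that $\mathbb E\,N$ is polynomial.

In [18] the games are halting, and the best reply is itself found by switching min vertices. Theorem 7.2 counts those switches too, for random halting games with $p_{\rm avg}>1/2$.

The proof has two parts. Section 2 shows that slow convergence requires a region of nearly equal values in which the token can stay for many steps. The later sections show that such regions are unlikely. The difficulty is that the values depend on all the random edges. We remove this dependence by **pinning**: vertices with nearly the same value $a$ can be replaced by terminals paying $a$. This hardly changes any value, and it makes the new values independent of the descriptions of those vertices.

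We use the following notation. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the three probabilities. We put $p=\max(p_{\max},p_{\min})$ and $I(a,w)=[a-w,a+w]$. Always $k\ge\log_2n$, and an event is **likely** if it fails with probability $O(2^{-k})$.

## 2. The Condition Number of a Game

This section concerns an arbitrary game. We measure how far a vector can lie below $v$ while almost satisfying the equations of the game.

**Definition 2.1.** A set $U\subseteq V$ is **closed** if it contains the children of its vertices. The **condition number** $\kappa$ is the least number, not smaller than 1, such that
$$\max_U\,(v-u)\le\kappa\,\max_U\,(Fu-u)^+$$
for every nonempty closed $U$ and every vector $0\le u\le v$ that equals 1 at the 1-sink.

For example, take average vertices $1,\dots,m$, where $i$ has children $i-1$ and $m$, and vertex $0$ stands for the 1-sink. This is essentially the gadget $g_m$ of [18]. All these vertices have value 1. The vector with $u(i)=2^{-i}$ for $i<m$ and $u(m)=0$ shows that $\kappa\ge2^m$.

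The first lemma is standard. We include its proof because our games need not halt.

**Lemma 2.1.** An iteration decreases no value, and it increases the value of each switched vertex by at least its difference.

**Proof:** Let $\sigma'$ be the new strategy, and put $u=v_\sigma$ and $u'=v_{\sigma'}$. Then $u\le F_{\sigma'}u$, with strict inequality at the switched vertices. Suppose that $u-u'$ has a positive maximum $\delta$, attained on the set $W$. For $x\in W$,
$$\delta=u(x)-u'(x)\le F_{\sigma'}u(x)-F_{\sigma'}u'(x)\le\delta .$$
Hence $x$ was not switched. Moreover, $W$ contains the $\sigma$-child of each of its max vertices, both children of each of its average vertices, and a child of each of its min vertices. It contains no sink. Player 0 can therefore keep the token in $W$ against $\sigma$, so $u=0$ on $W$, a contradiction. Thus $u'\ge u$, and $u'=F_{\sigma'}u'\ge F_{\sigma'}u$. □

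**Lemma 2.2.** From any initial strategy, each of the four algorithms makes $O(n^3\kappa)$ iterations.

**Proof:** For a closed set $U$, let $\Delta=\sum_{x\in U}(v(x)-v_\sigma(x))$. Either $\Delta=0$ and no vertex of $U$ is switchable, or $16^{-n}\le\Delta\le n$. The vector $Fv_\sigma-v_\sigma$ equals the difference at switchable vertices and is zero elsewhere. So the largest difference in $U$ is at least $\Delta/(n\kappa)$. Call an iteration good if it decreases $\Delta$ by at least this largest difference. After $O(n^2\kappa)$ good iterations, $\Delta=0$.

Take $U=V$. By Lemma 2.1, every iteration of the three deterministic algorithms is good. An iteration of the Randomized algorithm is good with probability at least $1/n$.

If orders are used, let $o$ be the lowest order containing a switchable vertex. A switch affects only the vertices that can reach it, so $o$ never decreases. While $o$ is fixed, apply the argument to the set $U$ of vertices reachable from the max vertices of order at most $o$. There are at most $n$ values of $o$. □

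The main result of the section describes what a large condition number forces. Its proof applies a convex function to the values, a device that is used for another purpose in [1].

**Lemma 2.3.** Let $L\ge1$ be an integer, let $0<w\le1$, and suppose that $\kappa>2^{L+2}L^2/w^2$. Then there are sets
$$\{x_0\}=B_0\subsetneq B_1\subsetneq\dots\subsetneq B_L$$
of non-sink vertices whose values are positive and lie in $I(v(x_0),w)$. For $i<L$ and $x\in B_i$, the set $B_{i+1}$ contains

- both children of $x$, if $x$ is an average vertex;
- every child of value $v(x)$, if $x$ is a max vertex;
- at least one child of $x$, if $x$ is a min vertex.

**Proof:** Choose $U$ and $u$ such that $E=\max_U(v-u)$ and $\rho=\max_U(Fu-u)^+$ satisfy
$$2^{L+1}\rho<\frac{Ew^2}{2L^2}.\tag{2.1}$$
Put $\Phi=v-u+Ev^2/2$, and let $x_0$ maximize $\Phi$ on $U$. Then $\Phi(x_0)\ge E$, and $D=\Phi(x_0)-\Phi$ is nonnegative on $U$.

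Mark both edges of each average vertex, the edges of each max vertex that preserve $v$, and one edge of each min vertex that minimizes $u$. For a marked edge $(x,y)$ with $x\in U$, put $\delta=v(y)-v(x)$. We claim that
$$D(y)+E\delta^2\le2(D(x)+\rho).\tag{2.2}$$
If $x$ is a max or min vertex, then $0\le\delta\le1$ and $u(y)\le Fu(x)\le u(x)+\rho$. Hence $D(y)+\delta\le D(x)+\rho$, and $E\delta^2\le\delta$. If $x$ is an average vertex with other child $z$, then $v(z)=v(x)-\delta$. Hence $D(y)+D(z)+E\delta^2\le2(D(x)+\rho)$. This proves (2.2).

Let $B_i$ be the set reachable from $x_0$ by at most $i$ marked edges. By induction, $D\le(2^{i+1}-2)\rho$ on $B_i$. By (2.1) and (2.2), each of the first $L$ steps changes $v$ by at most $w/L$, and $D<E/2$ on $B_L$. A vertex of value 0 has $D\ge E$, and the 1-sink has $D\ge E/2$. So $B_L$ contains neither.

Finally, suppose that $B_{i+1}=B_i$ for some $i<L$. An optimal strategy of player 1 uses only marked edges, so player 0 can keep the token in $B_i$ against it. Then $v(x_0)=0$, a contradiction. □

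Taking $L=n$ and $w=1$ shows that always $\kappa\le2^{n+2}n^2$. So the bound $\kappa\le2^{O(k)}$ is automatic when $k=\Omega(n)$. In the lemmas and proofs below we therefore assume that $k\le cn$, where $c>0$ is a small constant chosen last. In particular, $n$ is large.

## 3. Pinning

Suppose that a set $X$ consists of the vertices whose descriptions pass a fixed test, and that a random description passes with probability $q$. Then $X$ has about $qn$ elements. Our sets are defined through $v$, so their tests are not fixed. Lemma 3.1 shows that the upper bound survives if the test can be recovered after erasing the descriptions of any subset of $X$. Lemma 3.2 provides this recovery.

The counting in Lemma 3.1 is the subset proof of the Chernoff bound given by Impagliazzo and Kabanets [13]. The erasure idea is related to the sampling lemma of Gärtner and Welzl [11].

**Definition 3.1.** A **test** is a set of descriptions. Its **weight** is the probability that a random description belongs to it. A **test system** gives, for each set $T$ of non-sink vertices, a list of $O(n^3)$ tests that depends only on $T$ and the descriptions outside $T$. A set $X$ of non-sink vertices is **$q$-covered** if, for every $T\subseteq X$, some test in the list of $T$ has weight at most $q$ and contains $d_x$ for all $x\in T$.

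Fix a constant $0<\eta\le1$, to be chosen in each application, and put
$$\Psi(q)=q+\eta q(1-q).$$
This function is increasing and 2-Lipschitz on $[0,1]$.

**Lemma 3.1.** For any test system, the following is likely: for all $q\in[0,1]$, every $q$-covered set $X$ satisfies $|X|/n\le\Psi(q)+O(k/n)$.

**Proof:** It suffices to treat the $n+1$ multiples of $1/n$ in $[0,1]$. Fix such a $q$. Say that $T$ passes if some test in its list has weight at most $q$ and contains all its descriptions. Conditioning on the descriptions outside $T$ shows that this has probability $O(n^3)q^{|T|}$. Therefore
$$Z=\sum_{T\text{ passes}}\eta^{|T|}\qquad\text{satisfies}\qquad\mathbb E\,Z\le O(n^3)(1+\eta q)^n .$$
By Markov's inequality, it is likely that $Z\le n^42^k(1+\eta q)^n$ for all these $q$. If $X$ is $q$-covered, then $Z\ge(1+\eta)^{|X|}$. So
$$|X|\ln(1+\eta)\le n\ln(1+\eta q)+O(k).$$
The second derivative of $q\mapsto\ln(1+\eta q)$ is at least $-\eta^2$. Hence $\ln(1+\eta q)\le q\ln(1+\eta)+\eta^2q(1-q)/2$. Now divide by $\ln(1+\eta)\ge\eta/2$. □

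**Definition 3.2.** Let $T$ be a set of non-sink vertices and $a$ a real number. Replace the coordinates of $F$ in $T$ by a constant, the point of $[0,1]$ nearest to $a$. The least nonnegative fixed point of the new operator is the **pinned vector** $v^{T,a}$. It does not depend on the descriptions in $T$.

**Lemma 3.2.** Each coordinate of $v^{T,a}-a$ is nonincreasing in $a$. If $|v-a|\le w$ on $T$, then $|v^{T,a}-v|\le w$ on $V$.

**Proof:** More generally, put constants $\pi\in[0,1]^T$ on $T$, and let $v^\pi$ be the least fixed point. It is the limit of the iterates of 0, so $\pi\mapsto v^\pi$ is 1-Lipschitz in the maximum norm. This gives the first statement.

For the second, it is enough to show that $v^\pi=v$ when $\pi=v|_T$. Here $v$ is a fixed point of the new operator, so $v^\pi\le v$. Outside $T$ we have $Fv^\pi=v^\pi$, and on $T$ we have $Fv^\pi\le Fv=v=v^\pi$. Hence $v\le v^\pi$. □

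We now define the sets to which pinning will be applied.

**Definition 3.3.** Let $\mu$ be the distribution of $v(x)$ for a uniform $x\in V$. Let $\mu^+$ be the distribution of $d(v)$ for a fresh random description $d$.

Let $S_0(a,w)$ be the set of non-sink vertices with values in $I(a,w)$. A vertex of $S_0(a,w)$ belongs to $S_{j+1}(a,w)$ if it is an average vertex with both children in $S_j(a,w)$, or a max or min vertex with a child in $S_j(a,w)$.

Let $R_0(a)$ be the set of non-sink vertices of value $a$. Define $R_{j+1}(a)$ by the same rule, except that a max vertex must have all its children of value $a$ in $R_j(a)$.

Finally, put $H_j=S_j(0,1)$. These sets do not depend on the values.

All three sequences of sets decrease with $j$. We write $s_j(a,w)$, $r_j(a)$ and $h_j$ for their sizes divided by $n$.

**Lemma 3.3.** It is likely that the following hold for all real $a$, all $w\in\{0,1,3^{-1},\dots,3^{-n}\}$ and all $j\le n$:

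$$\mu(I(a,w))\le\Psi\big(\mu^+(I(a,3w))\big)+O(k/n),\tag{A}$$

$$s_{j+1}(a,w)\le(1+\eta)\big(2p+3\mu(I(a,3w))\big)\,s_j(a,3w)+O(k/n),\tag{B}$$

$$r_{j+1}(a)\le\Psi(q_j(a))+O(k/n),\tag{C}$$

$$h_{j+1}\le\Psi\big(h_j-(2p_{\rm avg}-1)h_j(1-h_j)\big)+O(k/n).\tag{D}$$

Here $q_j(a)=r^2+2r\big(p_{\max}b+p_{\min}(1-r-b)\big)$, where $r=r_j(a)$ and $b$ is the fraction of vertices of value less than $a$.

**Proof:** We give a test system for each inequality and apply Lemma 3.1. Write $v'=v^{T,a}$.

(A) Use the test $\{d:|d(v')-a|\le2w\}$. Each of the $3n^2$ numbers $d(v')-a$ is nonincreasing in $a$. So for fixed $T$ and $w$ there are at most $6n^2+1$ different tests. If $T\subseteq S_0(a,w)$, then $|d(v')-d(v)|\le w$ for every $d$. The test therefore contains the descriptions of $T$, and its weight is at most $\mu^+(I(a,3w))$. The sinks add at most $2/n$ to the left side.

(B) Let $S'_0$ be the set of non-sink vertices with $|v'-a|\le2w$. Let $S'_{i+1}$ consist of $T$ and those vertices of $S'_0\setminus T$ that satisfy the rule of Definition 3.3 with respect to $S'_i$. The test accepts

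- average descriptions with both children in $S'_j$;
- max descriptions with a child in $S'_j$ and with $v'\le a+2w$ at both children;
- min descriptions with a child in $S'_j$ and with $v'\ge a-2w$ at both children.

The test depends on $a$ only through the position of each coordinate of $v'-a$ below, inside or above $[-2w,2w]$. So there are at most $2n+1$ tests for fixed $T$, $w$ and $j$.

Let $T\subseteq S_{j+1}(a,w)$. Lemma 3.2 and induction give $S_i(a,w)\subseteq S'_i\subseteq S_i(a,3w)$ for $i\le j$, and the test contains the descriptions of $T$. Put $s=s_j(a,3w)$ and $\varphi=\mu(I(a,3w))\ge s$. The weight is at most
$$s^2+2s\big(p_{\max}\,\mu((-\infty,a+3w])+p_{\min}\,\mu([a-3w,\infty))\big)\le s\varphi+2ps(1+\varphi)\le(2p+3\varphi)s .$$

(C) Construct sets $R'_i$ from $v'$ in the same way, using the rule for $R_i$ and always including $T$. The test accepts

- any description with both children in $R'_j$;
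- max descriptions with one child in $R'_j$ and $v'<a$ at the other;
- min descriptions with one child in $R'_j$ and $v'\ge a$ at the other.

Again there are at most $2n+1$ tests for fixed $T$ and $j$. If $T\subseteq R_{j+1}(a)$, then $v'=v$ and $R'_j=R_j(a)$. The test then contains the descriptions of $T$ and has weight $q_j(a)$.

(D) Construct $H'_i$ likewise. If $T\subseteq H_{j+1}$, then $H'_j=H_j$. The test is the rule defining $H_{j+1}$, applied to $H'_j$. Its weight is $h_j^2+2(1-p_{\rm avg})h_j(1-h_j)$, which is the argument of $\Psi$ in (D). □

We record one calculation for later use. Let $0<\gamma\le1$, $\eta\le\gamma/4$ and $q,r\in[0,1]$. Then
$$q\le r-\gamma r(1-r)+O(k/n)\quad\Longrightarrow\quad\Psi(q)\le r-\tfrac\gamma2r(1-r)+O(k/n).\tag{3.1}$$
This holds because $q_0=r-\gamma r(1-r)$ satisfies $q_0(1-q_0)\le2r(1-r)$.

## 4. The Distribution of the Values

Inequality (B) is useful when short intervals contain few values. Inequality (C) is useful when close values are equal. We show that, for $p<1/2$, one of these situations is likely to occur. Lemma 4.1 treats an interval that contains almost all the values, and Lemma 4.2 treats one that contains a constant fraction. Put
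$$Q(w)=\max_a\mu(I(a,w)).$$

**Lemma 4.1.** In any SSG, suppose that all but at most $m$ vertices have values in $I(a,w)$, where $w\le2^{-6m-6}$. Then distinct values differ by at least $2^{-4m-1}$.

**Proof:** Fix optimal strategies, and send every non-sink vertex of value 0 directly to the 0-sink. The resulting Markov chain reaches a sink with probability 1, and it reaches the 1-sink with probability $v$. Divide the non-sink vertices into the set $W$ of those with values in $I(a,w)$ and the set $K$ of the others.

Let $P_K$ be the transition matrix within $K$, and let $D=|\det(2\,\mathrm{Id}-2P_K)|$. This is a positive integer, and $D\le4^m$ by Hadamard's inequality. By Cramer's rule, the probability of leaving $K$ at any given vertex is a multiple of $1/D$.

For $x\in W$, let $e_0(x)$ and $e_1(x)$ be the probabilities of reaching the two sinks before returning to $W$. They are multiples of $1/(2D)$. Let $P(x,y)$ be the probability of first returning to $W$ at $y$. Then
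$$v(x)=e_1(x)+\sum_{y\in W}P(x,y)v(y),$$
so $|e_1-(e_0+e_1)a|\le2w$. Wherever $e_0+e_1>0$, the fraction $e_1/(e_0+e_1)$ has denominator at most $2D$ and lies within $4Dw$ of $a$. Since $8Dw<(2D)^{-2}$, all these fractions equal one number $a^*$. (If $W$ is empty, put $a^*=0$.)

It follows that $v-a^*=P(v-a^*)$ on $W$. The powers of $P$ tend to 0, so $v=a^*$ on $W$. All values therefore have a common denominator of at most $2D^2$. □

For the rest of the section, assume that $p<1/2$ and put $g=1-2p$. Note that $p_{\rm avg}\ge g$.

The next lemma concerns an arbitrary finitely supported probability distribution $\mu$ on the line. There $\mu^+$ is the distribution of the maximum, minimum or average of two independent samples, chosen with probabilities $p_{\max},p_{\min},p_{\rm avg}$. The proof extracts limiting atoms, as in the concentration-compactness method [15], and then examines the powers of 2 in their denominators.

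**Lemma 4.2.** For every $\varepsilon>0$ there is an integer $J\ge1$ with the following property. Suppose that $w_0>0$ and
$$\mu(I(a,w))\le\mu^+(I(a,3w))+1/J$$
for all $a$ and all $w=3^{-j}w_0$ with $0\le j\le J$. If $Q(w_0)\le1-\varepsilon$, then $Q(3^{-J}w_0)\le\varepsilon$.

**Proof:** Suppose that for every $i$ there is a counterexample $\mu_i$ with $J=i^2$. Let $X,Y$ be independent samples from $\mu_i$. The $i$ intervals $(w,3^iw]$ with $w=3^{-li}w_0$, $1\le l\le i$, are disjoint. So one of them contains $|X-Y|$ with probability at most $1/i$. Rescale so that this $w$ is 1. As $i\to\infty$,
$$\mu_i(I(a,1))\le\mu_i^+(I(a,3))+o(1)\quad\text{uniformly in }a,\tag{4.1}$$
$$\Pr(1<|X-Y|\le\lambda)=o(1)\quad\text{for each fixed }\lambda .\tag{4.2}$$
Also, the largest mass of an interval $I(a,1)$ lies in $[\varepsilon,1-\varepsilon]$.

*Step 1: the atoms.* Choose centers $a_{i,1},a_{i,2},\dots$ greedily, so that $I(a_{i,r},1)$ covers as much new mass as possible. Pass to a subsequence on which the new masses converge to limits $m_1\ge m_2\ge\cdots$. We may also assume that each sequence $|a_{i,s}+a_{i,t}-2a_{i,r}|$ is bounded or tends to infinity. Then $\sum m_r\le1$ and $\varepsilon\le m_1\le1-\varepsilon$. Let $P=\{r:m_r>0\}$.

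We show by induction on $r\in P$ that $|a_{i,r}-a_{i,s}|\to\infty$ for $s<r$, and that $\mu_i(I(a_{i,r},\lambda))\to m_r$ for each $\lambda\ge1$.

If $a_{i,r}-a_{i,s}$ were bounded, a bounded neighborhood of $a_{i,s}$ would have mass at least $m_s+m_r-o(1)$. This contradicts the induction hypothesis. Now let $G=I(a_{i,r},\lambda)$. For large $i$, the intervals $I(x,1)$ with $x\in G$ miss all the earlier intervals. By the greedy choice they have mass at most $m_r+o(1)$. By (4.2),
$$\mu_i(G)^2=\Pr(X,Y\in G)\le\mu_i(G)\,m_r+o(1).$$
Since $\mu_i(G)\ge m_r-o(1)$, this completes the induction.

*Step 2: an inequality for sets of atoms.* Let $\alpha_r$ be the class of $(a_{i,r})_i$ in the vector space of real sequences modulo bounded sequences. The $\alpha_r$ with $r\in P$ are distinct. For $A\subseteq P$, let $m(A)=\sum_{r\in A}m_r$. Let $\nu(A)$ be the sum of $m_sm_t$ over the ordered pairs $s,t\in P$ such that $\alpha_s+\alpha_t=2\alpha_r$ for some $r\in A$. We claim that
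$$m(A)\le(1-p_{\rm avg})\,m(A)^2+2p\,m(A)(1-m(A))+p_{\rm avg}\,\nu(A).\tag{4.3}$$

By taking limits, we may assume that $A$ is finite. Let $G$ now be the union of the intervals $I(a_{i,r},3)$ with $r\in A$. They are eventually disjoint, $\mu_i(G)\to m(A)$, and (4.1) gives $m(A)\le\mu_i^+(G)+o(1)$. If exactly one of $X,Y$ is in $G$, then exactly one of their maximum and minimum is in $G$. This accounts for the first two terms of (4.3).

For the last term, fix $R$. Given $Y$, the event $(X+Y)/2\in G$ confines $X$ to $|A|$ intervals of length 12. So it occurs with $X$ outside the first $R$ greedy intervals with probability at most $6|A|m_{R+1}+o(1)$. The same holds for $Y$. If $X$ and $Y$ lie in the greedy intervals numbered $s,t\le R$, then for large $i$ the event requires $\alpha_s+\alpha_t=2\alpha_r$ for some $r\in A$. Letting $i\to\infty$ and then $R\to\infty$ proves (4.3).

*Step 3: powers of 2.* Apply (4.3) to $A=P$. Since $\nu(P)\le m(P)^2$ and $2p<1$, we get $m(P)=1$. In particular $2\in P$. Choose a $\mathbb Q$-linear map $f$ from the rational span of the $\alpha_r$ to $\mathbb Q$ with $f(\alpha_2-\alpha_1)=1$. Put $z_r=f(\alpha_r-\alpha_1)$.

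For an integer $h$, let $A_h$ be the set of $r\in P$ such that $2^hz_r$ has odd denominator, and let $\tau_h=1-m(A_h)$. The sets $A_h$ increase to $P$, so $\tau_h$ decreases to 0. Since $z_1=0$, we always have $\tau_h<1$. Since $z_2=1$, we have $\tau_{-1}>0$.

If $z_s+z_t=2z_r$ and $r\in A_{h+1}$, then $s$ and $t$ are both inside or both outside $A_h$. So $\nu(A_{h+1})\le1-2\tau_h(1-\tau_h)$. Substituting in (4.3) and using $1-p_{\rm avg}\le2p$ gives
$$2p_{\rm avg}\,\tau_h(1-\tau_h)\le(2p_{\rm avg}-g)\,\tau_{h+1}.$$
By induction, $\tau_h>0$ for all $h\ge-1$. Since $\tau_{h+1}\le\tau_h$, the same inequality then gives $\tau_h\ge g/2$ for all $h\ge-1$. This contradicts $\tau_h\to0$. □

Now set $\varepsilon=g/10$, take $J$ from Lemma 4.2, and set $\eta=\min(g/10,1/J)$. The last lemma of the section combines the previous two.

**Lemma 4.3.** Suppose that (A) holds. Then there is $w=3^{-i}$, with $i=O(k)$ an integer, such that either

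(a) distinct values differ by more than $w$, or

(b) $Q(w)\le\varepsilon$.

**Proof:** Let $e_i=1-Q(9^{-i})$, which is nondecreasing in $i$. Suppose that $e_{i+1}\le\varepsilon$. Put $w=9^{-i-1}$, and choose $a$ attaining $Q(w)$. At least a fraction $e_i$ of the values lie outside $I(a,9w)$.

Consider a description $d$ with one child's value in $I(a,w)$ and the other's outside $I(a,9w)$. If the second value is above $a$, then $d(v)\notin I(a,3w)$ unless $d$ is of type min. If it is below $a$, the same holds unless $d$ is of type max. Therefore
$$1-\mu^+(I(a,3w))\ge2(1-\varepsilon)(1-p)e_i=(1-\varepsilon)(1+g)e_i .$$
Since $1-\Psi(q)\ge(1-\eta)(1-q)$, inequality (A) gives
$$e_{i+1}\ge(1+g/2)e_i-O(k/n).$$
So there is an integer $m=O(k)$ such that $e_{i+1}\ge(1+g/4)e_i$ whenever $e_i\ge m/n$ and $e_{i+1}\le\varepsilon$.

If $e_{2m+2}\le m/n$, then Lemma 4.1 gives (a). Otherwise $e_i>\varepsilon$ for some $i\le2m+2+O(\log n)$. Apply Lemma 4.2 with $w_0=9^{-i}$. Its hypothesis follows from (A), since $\eta/4+O(k/n)\le1/J$. This gives (b). □

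## 5. Games in Which Each Player Owns Less Than Half of the Vertices

We now exclude the sets of Lemma 2.3 in both cases of Lemma 4.3. The first two lemmas do not assume $p<1/2$, and they will be used again in later sections.

**Lemma 5.1.** Let $\gamma>0$ be a constant. Let $X_0\supseteq X_1\supseteq\cdots$ be subsets of $V$ that decrease strictly until they are empty. Suppose that $x_j=|X_j|/n$ satisfies
$$x_{j+1}\le x_j-\gamma x_j(1-x_j)+O(k/n)\qquad(j\le n).$$
Then $X_L=\emptyset$ for some $L=O(k)$.

**Proof:** For a suitable $m=O(k)$, we have $x_{j+1}\le x_j-(\gamma/2)x_j(1-x_j)$ whenever $m/n\le x_j\le1-m/n$. In this range, $1-x_j$ grows geometrically until $x_j\le1/2$, and then $x_j$ falls geometrically. So the sequence spends $O(\log n)$ steps in the range. It spends at most $m$ steps above the range, and it reaches 0 within $m$ steps of falling below it. □

**Lemma 5.2.** Let $0<\gamma\le1$ be a constant, and let $\eta\le\gamma/4$. Suppose that (C) holds, that distinct values differ by more than $w=2^{-O(k)}$, and that
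$$q_j(a)\le r_j(a)-\gamma\,r_j(a)(1-r_j(a))+O(k/n)$$
for all $a>0$ and $j\le n$. Then $\kappa\le2^{O(k)}$.

**Proof:** If $R_{j+1}(a)=R_j(a)\ne\emptyset$, player 0 can keep the token in this set against an optimal strategy of player 1, so $a=0$. For $a>0$ the sets therefore decrease strictly until they are empty. By (3.1) and Lemma 5.1, there is $L=O(k)$ with $R_L(a)=\emptyset$ for all $a>0$.

Suppose that $\kappa>2^{L+2}L^2/w^2$, and take the sets of Lemma 2.3. All their vertices have the same value $a>0$. By downward induction, $B_i\subseteq R_{L-i}(a)$. So $x_0\in R_L(a)$, a contradiction. □

The main result follows. It includes the uniform distribution.

**Theorem 5.3.** Suppose that $p_{\max}<1/2$ and $p_{\min}<1/2$. There is a constant $C$ such that, for all $n$ and all $k\ge\log_2n$, a random SSG has the following property with probability at least $1-2^{-k}$. Its condition number is at most $2^{Ck}$, and from every initial strategy the Difference, Improvement, Randomized and Hoffman–Karp algorithms find an optimal strategy within $2^{Ck}$ iterations.

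**Proof:** It suffices to show that $\kappa\le2^{O(k)}$ is likely. Lemma 2.2 then bounds the iterations, and increasing $k$ by a constant removes the constant factor from the failure probability. Assume the inequalities of Lemma 3.3, and take $w$ from Lemma 4.3.

In case (a), apply Lemma 5.2 with $\gamma=g$. Its last hypothesis holds because, with $r=r_j(a)$,
$$q_j(a)\le r^2+2pr(1-r)=r-gr(1-r).$$

In case (b), we have $(1+\eta)(2p+3\varepsilon)\le1-g/2$. So (B) gives, for every $a$,
$$s_{j+1}(a,3^{-j-1}w)\le(1-g/2)\,s_j(a,3^{-j}w)+O(k/n).$$
Hence there are integers $t=O(\log n)$ and $m=O(k)$ such that $|S_t(a,w')|\le m$ for all $a$, where $w'=3^{-t}w$. Put $L=m+t$. If $\kappa>2^{L+2}L^2/w'^2$, the sets of Lemma 2.3 satisfy $B_m\subseteq S_t(v(x_0),w')$ and $|B_m|\ge m+1$. This is impossible, so $\kappa\le2^{O(k)}$. □

The theorem also bounds value iteration. Start from the indicator vector of the 1-sink. The iterates of $F$ increase, and by Definition 2.1 each step multiplies $\sum_x(v(x)-u(x))$ by at most $1-1/(n\kappa)$. So, with probability at least $1-1/n$, error $\delta\le1/2$ is reached in $n^{O(1)}\log(1/\delta)$ steps.

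## 6. Games in Which One Player Owns More Than Half of the Vertices

In this case it is likely that all but $O(k)$ vertices have the same value. To show this we use an exploration argument that is standard in bootstrap percolation [14].

**Definition 6.1.** Let $\Theta$ be a set of types, with total probability $\theta$. The **$\Theta$-attractor** of $Y\subseteq V$ is the smallest set that contains $Y$, every non-sink vertex with both children in the set, and every vertex with type in $\Theta$ and a child in the set.

**Lemma 6.1.** For fixed $Y$, the size of the attractor is distributed as the least $j$ with $|Y|+N_j=j$. Here $N_j$ counts the non-sink vertices $x\notin Y$ with $t_x\le j$, and the $t_x$ are independent with
$$\Pr(t_x\le j)=\frac jn+(2\theta-1)\frac jn\Big(1-\frac jn\Big).$$

**Proof:** Process the vertices one at a time, revealing the edges that point to each. Choose a vertex known to be in the attractor whenever an unprocessed one exists. An unrevealed edge is always uniform on the unprocessed vertices. So the times at which the edges are revealed are independent and uniform on $\{1,\dots,n\}$.

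Let $t_x$ be the earlier of the times of the two edges of $x$ if its type is in $\Theta$, and the later one otherwise. It has the stated distribution. Until the attractor is exhausted, $|Y|+N_j$ of its vertices are known after $j$ steps. □

**Theorem 6.2.** The conclusion of Theorem 5.3 also holds if $p_{\min}>1/2$ or $p_{\max}>1/2$.

**Proof:** Again it suffices to show that $\kappa\le2^{O(k)}$ is likely.

*The case $p_{\min}>1/2$.* Every vertex of positive value lies in the $\{\max,\text{average}\}$-attractor of the 1-sink, and $\theta<1/2$. If this attractor has more than $m$ vertices, then $N_m\ge m$. For $m\le n/2$ we have $\mathbb E\,N_m\le(\theta+1/2)m$, so this has probability $e^{-\Omega(m)}$ by the Chernoff bound. It is therefore likely that at most $m=O(k)$ vertices have positive value. Lemma 2.3 with $L=m$ and $w=1$ then gives $\kappa\le2^{m+2}m^2$.

*The case $p_{\max}>1/2$.* Let $m$ be a sufficiently large constant multiple of $k$, rounded up. Let $Y$ be a uniformly random set of $m$ non-sink vertices, independent of the game. Consider its $\{\max\}$-attractor, for which $\theta>1/2$.

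For $m\le j\le n-m$, put $\ell=\min(j,n-j)$. The binomial variable $N_j$ has mean at least $j-m+(\theta-1/2)\ell-2$ and variance at most $2\ell$. By Bernstein's inequality, $\Pr(N_j=j-m)\le e^{-\Omega(\ell)}$. So the attractor has more than $n-m$ vertices, except with probability at most $e^{-\beta m}$, where $\beta>0$ depends only on $\theta$.

Let $a^*$ be the $m$th smallest value, counted with multiplicity. Every vertex of the attractor has value at least $\min_Yv$. So $Y$ meets the set $Z=\{x:v(x)\le a^*\}$, except with probability at most $e^{-\beta m}$. Choose a constant $\lambda>0$ with $1-2\lambda\ge e^{-\beta/2}$. For any game with $|Z|\le\lambda n$, the set $Y$ misses $Z$ with probability at least $(1-2\lambda)^m$. Hence
$$\Pr(|Z|\le\lambda n)\le e^{-\beta m/2}.$$
Fewer than $m$ values are below $a^*$. It is thus likely that $\varphi=\mu(\{a^*\})\ge\lambda/2$.

Put $\gamma=1-2p_{\min}>0$ and $\eta=\gamma/4$, and assume the inequalities of Lemma 3.3. We have
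$$\mu^+(\{a^*\})\le\varphi^2+2p_{\min}\varphi(1-\varphi)+2m/n=\varphi-\gamma\varphi(1-\varphi)+O(k/n).$$
By (A) with $w=0$ and by (3.1), $\varphi(1-\varphi)=O(k/n)$. So all but $O(k)$ vertices have value $a^*$. By Lemma 4.1, distinct values differ by at least $2^{-O(k)}$.

It remains to check the last hypothesis of Lemma 5.2. For $a=a^*$ it holds because $b=O(k/n)$. For $a\ne a^*$ it holds because $r_j(a)=O(k/n)$. □

## 7. Halting Games

For halting games, the algorithm of [18] needs no linear programming. It alternates two steps: (i) switch min vertices until none is switchable, and (ii) switch one max vertex. Switchability and the select procedures for min vertices are defined symmetrically, with the strategy of player 1 held fixed. We now count the switches in both steps.

If $H_{j+1}=H_j\ne\emptyset$, the players can keep the token in $H_j$ forever. If $H_L=\emptyset$, then under any strategies a sink is reached within $L$ moves with probability at least $2^{-L}$. So a game is halting exactly when the sets $H_j$ decrease to the empty set. Equivalently, the $\{\text{average}\}$-attractor of the two sinks is $V$. For $p_{\rm avg}<1/2$ this has exponentially small probability, by Lemma 6.1 and the Chernoff bound at $j=\lfloor n/2\rfloor$.

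**Lemma 7.1.** If $p_{\rm avg}\ge1/2$, a random SSG is halting with probability at least $2/n$.

**Proof:** By Lemma 6.1, the probability is that of the event that $2+N_j>j$ for all $j<n$. This is nondecreasing in $\theta=p_{\rm avg}$. For $\theta=1/2$ the $t_x$ are uniform, as they would be if each non-sink vertex had a single random edge. In that model the event says that the edges form a forest rooted at the two sinks. By Cayley's formula, its probability is $2n^{n-3}/n^{n-2}$. □

**Theorem 7.2.** Suppose that $p_{\rm avg}>1/2$, and condition the random SSG to be halting. There is a constant $C$ such that, for all $n$ and all $k\ge\log_2n$, the following holds with probability at least $1-2^{-k}$. From every initial pair of strategies, the two-step algorithm makes at most $2^{Ck}$ switches in total, if each step uses the Difference, Improvement or Randomized select procedure.

**Proof:** Put $\gamma=2p_{\rm avg}-1$ and $\eta=\gamma/4$. Suppose that the game is halting and satisfies (D). By (3.1) and Lemma 5.1, $H_L=\emptyset$ for some $L=O(k)$. (For $k>cn$, take $L=n$.) The sets of Lemma 2.3 would satisfy $B_i\subseteq H_{L-i}$, so $\kappa\le2^{L+2}L^2$. By Lemma 2.2, step (ii) is performed $2^{O(k)}$ times.

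Now consider step (i) for a fixed $\sigma$. Direct both edges of each max vertex to its $\sigma$-child. Then exchange the types max and min, and exchange the two sinks. The game is halting, so each winning probability $x$ becomes $1-x$, and step (i) becomes policy iteration for player 1 in the new game. The sets $H_j$ of the new game are contained in the original ones. The same bound on $\kappa$ therefore holds, and step (i) makes $2^{O(k)}$ switches.

By Lemma 7.1, conditioning multiplies the failure probability by at most $n/2$. Replacing $k$ by $2k+O(1)$ absorbs this factor. □

With $p_{\max}=0$ and $p_{\min}<1/2$, the theorem covers random halting games with only min and average vertices, the two types used in the counterexamples of [18].

## 8. Conclusion and Open Problems

We have shown that the Difference, Improvement, Randomized and Hoffman–Karp algorithms need only polynomially many iterations on almost all simple stochastic games, whatever the initial strategy. Several questions remain.

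The Simple and Topological algorithms of [18] may ignore large differences for a long time, so a bound on $\kappa$ does not control them. Are they polynomial on almost all games? A negative answer would separate, on average, algorithms that are all exponential in the worst case.

Our exponent is not explicit, and the experiments of [20], on a different distribution, suggest that far fewer iterations are needed. Does the Hoffman–Karp algorithm make only polylogarithmically many iterations on almost all games? Is its expected number of iterations polynomial?

Finally, we have not treated $p_{\max}=1/2$ or $p_{\min}=1/2$, or halting games with $p_{\rm avg}\le1/2$. The last case includes the uniform distribution on halting games. There the conditioning event is exponentially rare, and a different analysis seems to be needed.
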